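# A note on the limit curves of the Penrose-Banzhaf index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order the players of a weighted game by decreasing weight and plot cumulative Penrose-Banzhaf power against cumulative relative weight. We determine which curves occur in the limit as the maximum relative weight $\Delta$ tends to zero. For a fixed relative quota $q\in[\frac12,1)$ these are the monotone curves that are convex over $[0,2q-1)$. For simple majority, if the ratio $\Lambda$ of the largest to the smallest weight satisfies $\Delta^{2^k-1}\Lambda\to0$, they are the monotone polygons with at most $k$ edges. This threshold is sharp for every $k$. For simple majority we also prove Penrose's limit theorem, with no condition on $\Lambda$, for all pairs of relative weights $w_i^\gamma\le w_j\le w_i$ outside a set of players of vanishing weight. Here $\gamma<2$ is fixed, and $\gamma=2$ fails.

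## 1 Introduction

Suppose that a stock company has 100 investors with 400 shares each and 40,000 investors with one share each, and that it decides by simple majority. Nobody owns more than half a percent. Yet, according to the Penrose-Banzhaf index [1, 14], a share held by a small investor carries about 1.6 times the power of a share held by a large one. If one more large investor joins, the factor drops to about 0.43. Weight is converted into power at two different rates. Could there be three rates, or a rate that varies continuously with the size of the investor?

For the Shapley-Shubik index [13] and the nucleolus [9] there is asymptotically a single rate when all weights are small. For the Penrose-Banzhaf index such a *limit result* was suggested by Penrose [14]. It holds in special cases [10] and fails in others [3, 4, 11]. Kurz [8] gave simple majority games in which it fails as badly as possible, although the maximum relative weight $\Delta$ tends to zero. He conjectured that the error is controlled by $\Delta\Lambda$, where the *span* $\Lambda$ is the ratio of the largest to the smallest weight.

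These works ask whether power approaches weight. We ask what else it can approach, and answer in terms of the curve of cumulative power against cumulative weight. For simple majority and a span polynomial in $1/\Delta$, only finitely many rates are possible. Two rates require $\Lambda$ to be of order at least $\Delta^{-1}$, three require $\Delta^{-3}$, four require $\Delta^{-7}$, and so on. With no restriction on the span, we determine all limit curves for each fixed quota $q\in[\frac12,1)$.

Section 2 fixes the notation. Section 3 states the results and compares them with earlier work. The technical lemmas and the longer proofs are in the appendix.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$. Unless stated otherwise, weights satisfy $w_1\ge\dots\ge w_n>0$ and $w(N)=1$, where $w(B)=\sum_{i\in B}w_i$. In the weighted game $[q;w]$ a coalition wins if its weight is at least $q$. We assume $q\in[\frac12,1)$ and put $\theta=2q-1$. *Simple majority* means $q=\frac12$. The maximum weight is $\Delta=w_1$ and the span is $\Lambda=w_1/w_n$, so that $1\le n\Delta\le\Lambda$.

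Let $\eta_i$ be the number of losing coalitions that become winning when player $i$ joins, and call $\eta_i/2^{n-1}$ the *swing probability* of $i$. We have $\eta_1\ge\dots\ge\eta_n$. The Penrose-Banzhaf index is $\beta_i=\eta_i/\sum_j\eta_j$.

To measure how far power is from being proportional to weight inside a set $B\subseteq N$, we use
$$\operatorname{dev}(B)=\sum_{i\in B}\left|\frac{w(B)}{\beta(B)}\,\beta_i-w_i\right|,$$
with $\operatorname{dev}(B)=w(B)$ if $\beta(B)=0$. Thus $\operatorname{dev}(B)\le2w(B)$ and $\operatorname{dev}(N)=\|\beta-w\|_1$.

A *monotone curve* is a continuous curve from $(0,0)$ to $(1,1)$ along which neither coordinate decreases. Horizontal and vertical pieces are allowed. With the Hausdorff distance these curves form a compact space, as one sees by parametrizing them by the sum of the coordinates. Let $\mathcal P_k$ be the closed subset of curves that consist of at most $k$ line segments.

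The *power curve* of $[q;w]$ joins the points $(w_1+\dots+w_i,\ \beta_1+\dots+\beta_i)$, $0\le i\le n$, by segments. Its slopes are the rates $\beta_i/w_i$. A *limit curve* is a limit of power curves along a sequence of games with $\Delta\to0$.

The letter $C$ denotes positive absolute constants, which may change from line to line.

## 3 Classification results

We first place the known results in this picture. For fixed $q$, the diagonal is the only limit curve of the Shapley-Shubik index [13] and of the nucleolus [9]. For the Penrose-Banzhaf index and simple majority, Propositions 2 and 3 of [8] and the last example of its appendix give three other limit curves. Each has two edges, and the corners are $(0,1)$, $(\frac23,1)$ and $(1,0)$, respectively.

For general real weights, the closest results concern Boolean threshold functions. If $\Delta/\|w\|_2$ is small, the vector of swing probabilities is close in the Euclidean norm to a multiple of $w$ [7, 12]. Bennett et al. [2] extend this to biased votes and to the players that remain after the largest ones are removed. These errors are additive. They say little about a group whose swing probabilities are all tiny, such as the small players in [8, Proposition 3]. We need a bound relative to the power of the group.

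**Theorem 1.** *For every weighted game $[q;w]$ and every non-empty $B\subseteq N$ we have*
$$\operatorname{dev}(B)\le C\Big(\sqrt{|B|}\,\max_{i\in B}w_i+\Delta+\theta\Big).$$

The proof is in the appendix. For simple majority and $B=N$ we obtain $\|\beta-w\|_1\le C\sqrt n\,\Delta\le C\sqrt{\Delta\Lambda}$, and the last example of [8] attains the order $\sqrt n\,\Delta$. So power approaches weight whenever $\Delta\Lambda\to0$, as predicted by [8, Conjecture 1]. We do not claim the linear rate conjectured there. The condition $\Delta\Lambda\to0$ turns out to be the first of an infinite sequence.

**Theorem 2.** *Let $[q;w]$ be a weighted game, $k\ge1$, and*
$$\varepsilon=\big(n\Delta^{2^k}\big)^{1/(2^{k+1}-2)}.$$
*Then $N$ can be split into at most $k$ sets $B$ of consecutive players, each with $\operatorname{dev}(B)\le C(\varepsilon+\theta)$. The power curve is within distance $C(\varepsilon+\theta)$ of $\mathcal P_k$.*

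*Proof.* We have $\varepsilon^2=\Delta(n\Delta)^{1/(2^k-1)}\ge\Delta$. Hence the numbers $\delta_j=\varepsilon^2(\Delta/\varepsilon^2)^{2^{j-1}}$ are non-increasing. They satisfy
$$\delta_1=\Delta,\qquad\delta_{j+1}=\delta_j^2/\varepsilon^2,\qquad\delta_{k+1}=1/n.$$
Put $B_j=\{i:\delta_{j+1}<w_i\le\delta_j\}$ for $j<k$ and $B_k=\{i:w_i\le\delta_k\}$. For every $j\le k$ we have $|B_j|\le1/\delta_{j+1}$, so $\sqrt{|B_j|}\,\delta_j\le\varepsilon$. Since $\Delta\le\varepsilon$, Theorem 1 gives the first assertion.

If $\beta(B_j)=0$, the arc of the power curve belonging to $B_j$ is a segment. Otherwise replace $w_i$ by $\beta_iw(B_j)/\beta(B_j)$ for $i\in B_j$. This turns the arc into its chord and moves each point by at most $\operatorname{dev}(B_j)$. ∎

The constant does not depend on $k$. For instance, the power curve of any simple majority game with $n\ge2$ players is within $C\Delta^{1/4}$ of a polygon with at most $2+\log_2\log_2n$ edges.

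For the converse we need games with prescribed rates. For $e\in\{0,1\}$ and $\tau>0$ let
$$\Theta_e(\tau)=\frac{2}{\sqrt{2\pi}\,\tau}\sum_{z\in2\mathbb Z+e}\exp\Big(-\frac{z^2}{2\tau^2}\Big)=\sum_{l\in\mathbb Z}(-1)^{el}\exp\Big(-\frac{\pi^2l^2\tau^2}{2}\Big),$$
where the equality is Poisson summation. The second series shows that $\Theta_1<1<\Theta_0$ and that both tend to $1$ as $\tau\to\infty$. The first shows that $\Theta_0\to\infty$ and $\Theta_1\to0$ as $\tau\to0$. So every positive number other than $1$ is a value of $\Theta_0$ or $\Theta_1$.

**Proposition 1.** *Fix $M_1,\dots,M_k>0$ with sum $1$, and fix $\tau_j>0$ and $e_j\in\{0,1\}$ for $j<k$. Let $a_1\to0$. Define $a_{j+1}=a_j/r_j$, where $r_j$ is an even integer with $r_j\sim M_{j+1}/(\tau_j^2a_j)$. Choose integers $n_j\sim M_j/a_j$ with $n_j\equiv e_j\pmod 2$ for $j<k$.*

*In the simple majority game with $n_j$ players of (unnormalized) weight $a_j$ for each $j$, a player of weight $a_j$ has swing probability*
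$$(1+o(1))\sqrt{\frac{2}{\pi M_1a_1}}\;\rho_ja_j,\qquad\text{where }\rho_j=\prod_{l<j}\Theta_{e_l}(\tau_l).$$
*The power curves therefore tend to the polygon whose $j$th edge has width $M_j$ and slope proportional to $\rho_j$. Moreover,*
$$\Delta^{2^{k-1}-1}\Lambda\to\prod_{j<k}\big(M_{j+1}/\tau_j^2\big)^{2^{k-1-j}}.$$

The proof is in the appendix. The curve bends upwards after a class with an even number of players and downwards after a class with an odd number. A related sensitivity to ties among large players occurs at the pitfall points of Dubey and Shapley [3]. The company in the introduction corresponds to $k=2$ and $\tau_1=\frac12$, where $\Theta_0\approx1.60$ and $\Theta_1\approx0.43$.

**Theorem 3.** *Let $k\ge1$ and consider sequences of simple majority games with $\Delta\to0$.*

*(a) If $n\Delta^{2^k}\to0$, in particular if $\Delta^{2^k-1}\Lambda\to0$, then every limit curve lies in $\mathcal P_k$.*

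*(b) Every curve in $\mathcal P_k$ is the limit curve of a sequence with $\Lambda=\Delta^{1-2^{k-1}+o(1)}$, and hence with $\Delta^{2^k-1}\Lambda\to0$.*

*(c) For each $c>0$ there is a sequence with $\Delta^{2^k-1}\Lambda\le c$ whose limit curve is not in $\mathcal P_k$.*

*Proof.* Part (a) follows from Theorem 2 and $n\Delta\le\Lambda$.

For (b), Proposition 1 yields every polygon with exactly $k$ edges of positive finite slope, along a sequence with $\log\Lambda/\log(1/\Delta)\to2^{k-1}-1$. These polygons are dense in $\mathcal P_k$, so a diagonal sequence gives the claim.

For (c), apply Proposition 1 with $k+1$ classes and sufficiently large $\tau_j$. ∎

Thus, for $\alpha\ge0$, the limit curves of simple majority games with $\Lambda\le\Delta^{-\alpha-o(1)}$ are exactly the monotone polygons with at most $1+\lfloor\log_2(1+\alpha)\rfloor$ edges. Propositions 2 and 3 of [8] have $\alpha=2$. No choice of weights with that span could have produced a third edge.

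Penrose's own formulation concerns the ratio of the powers of two players. For simple majority it remains valid locally, however large the span is.

**Theorem 4.** *For each $\gamma\in(1,2)$ there is a constant $C_\gamma$ with the following property. Every simple majority game has a set $E$ of players with $w(E)\le C_\gamma\Delta^{(2-\gamma)/8}$ such that all $i,j\notin E$ with $w_i^\gamma\le w_j\le w_i$ satisfy $\beta_j>0$ and*
$$\left|\frac{\beta_i/\beta_j}{w_i/w_j}-1\right|\le C_\gamma\Delta^{(2-\gamma)/8}.$$

The proof is in the appendix. For $\gamma=2$ no bound tending to zero with $\Delta$ is possible. Indeed, take $k=2$, $M_1=M_2=\frac12$ and $\tau_1=1$ in Proposition 1. Then $a_2\sim2a_1^2$, each class holds half of the weight in the limit, and the two limiting rates differ. The set $E$ is also needed: next to an odd number of players of weight $2$, a single player of weight $1$ has no power.

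Lindner and Machover [10, Theorem 3.6] consider simple majority games formed by the initial segments of a fixed sequence of weights. They prove $\beta_i/\beta_j\to w_i/w_j$ for weight values that keep a non-vanishing share of the total, assuming finitely many integer values and a condition on their greatest common divisor. Such values are eventually represented outside $E$, and players of equal weight have equal power. So Theorem 4 gives the same conclusion for arbitrary positive real weights with $\Delta\to0$.

Finally we allow both an arbitrary span and a supermajority quota. A single restriction on the limit curve remains.

**Theorem 5.** *Fix $q\in[\frac12,1)$. A monotone curve is a limit curve of games with relative quota $q$ if and only if its part in the strip $[0,2q-1)\times[0,1]$ is the graph of a convex function. In particular, every monotone curve is a limit curve of simple majority games.*

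The proof is in the appendix. Among the largest players, up to a combined weight of $2q-1$, a smaller player thus gets in the limit at least the rate of a larger one. The power left to the other players can be distributed in any way.

## Appendix

We begin with estimates for a single group of players facing an arbitrary threshold. Let $a_1,\dots,a_m>0$, and put $W=\sum a_i$, $\delta=\max a_i$ and $S=\sum a_ix_i$, where the $x_i\in\{-1,1\}$ are independent signs. Under $\mathbb P=\mathbb P_0$ the signs are uniform.

We use Cramér's exponential tilting. Let $\mathbb P_\lambda$ have density $e^{\lambda S}/Z(\lambda)$ with respect to $\mathbb P$, where $Z(\lambda)=\prod\cosh(\lambda a_i)$. Under $\mathbb P_\lambda$ the sign $x_i$ has mean $u_i=\tanh(\lambda a_i)$ and variance $s_i=1-u_i^2$, and $S$ has variance $\sigma_\lambda^2=\sum s_ia_i^2$. Put
$$I_i^\lambda(t)=\mathbb P_\lambda(t-a_i\le S-a_ix_i<t+a_i),\qquad I_i=I_i^0,\qquad J=\sum_iI_i.$$
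On this event $S-a_ix_i$ is within $a_i$ of $t$. Since $e^{\pm y}/\cosh y=1\pm\tanh y$, changing the measure of the signs other than $x_i$ gives
$$\left|\frac{I_i(t)}{Z(\lambda)e^{-\lambda t}}-I_i^\lambda(t)\right|\le|u_i|\,I_i^\lambda(t).\tag{1}$$

In $[q;w]$ the coalition $\{i:x_i=1\}$ wins if and only if $\sum w_ix_i\ge\theta$. So if the $a_i$ are the weights of the players in $B$, then for $i\in B$
$$\frac{\eta_i}{2^{n-1}}=\mathbb E\,I_i(V),\qquad\text{where }V=\theta-\sum_{j\notin B}w_jx_j.\tag{2}$$

The first lemma compares a threshold function with a second linear form, an idea used in [7, 12]. The integral formula and the use of Jensen's inequality follow Haagerup [5].

**Lemma 1.** *Let $\lambda,t\in\mathbb R$ and $\sigma=\sigma_\lambda\ge2\delta$. Then $c=\sigma^{-2}\sum s_ia_iI_i^\lambda(t)$ satisfies $c\le1/\sigma$ and*
$$\sum_is_i\,|I_i^\lambda(t)-ca_i|\le C\sqrt m\,\delta/\sigma.$$
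*If $t=\mathbb E_\lambda S$, then also $c\ge1/(2\sigma)$.*

*Proof.* Use the inner product $\langle b,b'\rangle=\sum s_jb_jb_j'$ on $\mathbb R^m$, with norm $\|\cdot\|$. Write $I=(I_j^\lambda(t))_j$, $Y_b=\sum b_j(x_j-u_j)$ and $t_0=t-\mathbb E_\lambda S$. Let $f=1$ if $Y_a\ge t_0$ and $f=-1$ otherwise. Conditioning on all signs but one shows that $\mathbb E_\lambda fY_b=\langle I,b\rangle$. Hence $c\sigma^2=\mathbb E_\lambda fY_a\le\sigma$.

We have $\mathbb E_\lambda Y_a^4\le3\sigma^4+4\delta^2\sigma^2\le4\sigma^4$. If $t_0=0$, Hölder's inequality therefore gives
$$c\sigma^2=\mathbb E_\lambda|Y_a|\ge\sigma^3(\mathbb E_\lambda Y_a^4)^{-1/2}\ge\sigma/2.$$

We claim that
$$\langle I,h\rangle\le C\delta^2/\sigma\quad\text{whenever }\langle h,a\rangle=0,\ \|h\|\le\delta,\ \|h\|_\infty\le\delta.\tag{3}$$
Let $\phi_b$ be the characteristic function of $Y_b$. We use $|Y_{a+h}-t_0|\ge f\cdot(Y_{a+h}-t_0)$ and $|y|=\frac2\pi\int_0^\infty(1-\cos y\xi)\,\xi^{-2}d\xi$ to obtain
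$$\langle I,h\rangle\le\mathbb E_\lambda|Y_{a+h}-t_0|-\mathbb E_\lambda|Y_a-t_0|\le\frac2\pi\int_0^\infty\frac{|\phi_{a+h}(\xi)-\phi_a(\xi)|}{\xi^2}\,d\xi.\tag{4}$$
Here $\phi_b(\xi)=\prod_j\varphi_j(b_j\xi)$ with $\varphi_j(y)=e^{-\mathrm iu_jy}(\cos y+\mathrm iu_j\sin y)$. Since $|\varphi_j(y)|^2=1-s_j\sin^2y$,
$$|\phi_b(\xi)|\le\exp\Big(-\tfrac12\sum_js_j\sin^2(b_j\xi)\Big).\tag{5}$$
Let $b=a+\rho h$ with $0\le\rho\le1$. Then $\|b\|_\infty\le2\delta$ and $\sigma\le\|b\|\le2\sigma$.

First let $\xi\le1/(4\delta)$. Then (5) gives $|\phi_b(\xi)|\le e^{-\sigma^2\xi^2/5}$. For $|y|\le\frac12$ we have
$$\frac{\varphi_j'(y)}{\varphi_j(y)}=\frac{-s_j\sin y}{\cos y+\mathrm iu_j\sin y}=-s_j\big(y+O(y^2)\big)$$
with an absolute implied constant. Also $|\langle h,b\rangle|\le\delta^2$ and $\sum s_j|h_j|b_j^2\le2\delta\|h\|\|b\|\le4\delta^2\sigma$. Therefore
$$|\partial_\rho\phi_b(\xi)|\le C\delta^2(\xi^2+\sigma\xi^3)\,e^{-\sigma^2\xi^2/5},$$
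and this range contributes at most $C\delta^2/\sigma$ to (4).

For larger $\xi$, apply Jensen's inequality to (5):
$$|\phi_b(\xi)|\le\sum_{j:\,b_j\ne0}\frac{s_jb_j^2}{\|b\|^2}\exp\Big(-\frac{\|b\|^2\sin^2(b_j\xi)}{2b_j^2}\Big).$$
The $j$th exponential has period $\pi/|b_j|>1/(4\delta)$. Its integral over one period is at most $\int_{\mathbb R}e^{-\sigma^2\xi^2/5}d\xi\le C/\sigma$. So $|\phi_b|$ has integral at most $C/\sigma$ over every interval of length $1/(4\delta)$. The range $\xi\ge1/(4\delta)$ thus contributes at most $\sum_{l\ge1}(4\delta/l)^2\,C/\sigma$ to (4). This proves (3).

Now let $v_j$ be the sign of $I_j^\lambda(t)-ca_j$, and put
$$h=\frac{\delta}{2\sqrt m}\Big(v-\frac{\langle v,a\rangle}{\sigma^2}\,a\Big).$$
Since $\|v\|\le\sqrt m$ and $\sigma\ge2\delta$, this $h$ is admissible in (3). Both $h$ and $I-ca$ are orthogonal to $a$, so $\langle I,h\rangle=\frac{\delta}{2\sqrt m}\langle I-ca,v\rangle$. The lemma follows. ∎

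**Lemma 2.** *(a) For every $t\in\mathbb R$,*
$$\sum_i|W I_i(t)-a_iJ(t)|\le C(\sqrt m\,\delta+|t|)\,J(t).$$
*(b) There is an absolute constant $\varepsilon_0>0$ such that, if $\sqrt m\,\delta\le R\le\varepsilon_0W$, $|t'|\le R$ and $|t|\ge4R$, then $J(t')>0$ and*
$$J(t)\le C\exp\big(-R(|t|-4R)/\sigma_0^2\big)\,J(t').$$

*Proof.* (a) The left side is at most $2WJ(t)$, so we may assume $\sqrt m\,\delta+|t|\le W/4$. Choose $\lambda$ with $\sum a_iu_i=t$ and write $\sigma=\sigma_\lambda$. Then $\sum a_i|u_i|=|t|$, and
$$\sqrt m\,\sigma\ge\sum a_i\sqrt{s_i}\ge\sum a_i(1-|u_i|)=W-|t|\ge2\sqrt m\,\delta.$$
So Lemma 1 applies, with $1/(2\sigma)\le c\le1/\sigma$.

Let $L=\{i:|\lambda|a_i\ge2\}$ and $A=\sum_{i\in L}a_i$. Then $A\le2|t|$, and $s_i>1/15$ outside $L$. To treat the players in $L$, choose $r$ such that both $\{a_i\le r\}$ and $\{a_i\ge r\}$ contribute at least half of $\sigma^2=\sum s_ia_i^2$. Apply the Berry-Esseen theorem to the summands with $a_i\le r$ and condition on the others. It follows that $S$ lies in a given interval of length $\ell$ with $\mathbb P_\lambda$-probability at most $C(\ell+r)/\sigma$. The event defining $I_i^\lambda(t)$ implies $|S-t|\le2a_i$, so
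$$I_i^\lambda(t)\le C(a_i+r)/\sigma.$$

At least half of the members of $L$ have $a_i\ge r$. To see this, suppose that $L^-=\{i\in L:a_i<r\}$ is non-empty. Then $L\setminus L^-$ is the whole set $\{a_i\ge r\}$, so it contributes at least as much to $\sigma^2$ as $L^-$. Each of its members contributes less than any member of $L^-$, because $y/\cosh y$ decreases for $y\ge2$. Hence $|L\setminus L^-|\ge|L^-|$.

Consequently $|L|r\le2A$ and $\sum_{i\in L}I_i^\lambda(t)\le C|t|/\sigma$. Using Lemma 1 outside $L$, we get
$$\sum_i|I_i^\lambda(t)/c-a_i|\le C(\sqrt m\,\delta+|t|).$$
Put $\kappa(t)=Z(\lambda)e^{-\lambda t}$ and $y_i=I_i(t)/(c\kappa(t))$. By (1),
$$\|y-a\|_1\le2\sum_i|I_i^\lambda(t)/c-a_i|+\sum_i|u_i|a_i\le C(\sqrt m\,\delta+|t|).\tag{6}$$
Rescaling the non-negative vector $y$ to have sum $W$ at most doubles its distance from $a$. This proves (a).

(b) We have $\kappa(t)=\min_\mu Z(\mu)e^{-\mu t}$, so $\kappa$ is even and decreases in $|t|$. If $\varepsilon_0$ is small enough, (6) applies at $t'$ and its right side is at most $W/2$. Since $c\ge1/(2\sigma)\ge1/(2\sigma_0)$, we obtain
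$$J(t')\ge\kappa(R)W/(4\sigma_0).\tag{7}$$

Let $t\ge4R$, and now choose $\lambda>0$ with $\sum a_iu_i=R$. As in (a), $\sigma_\lambda\ge2\delta$. Lemma 1 at the threshold $t$ gives $\sum s_iI_i^\lambda(t)\le CW/\sigma_\lambda$. Moreover $s_i\ge e^{-2\lambda\delta}$ and $\sigma_\lambda\ge e^{-\lambda\delta}\sigma_0$. By (1) and $\delta\le R$,
$$J(t)\le C\,Z(\lambda)e^{-\lambda t+3\lambda\delta}\,W/\sigma_0\le C\kappa(R)\,e^{-\lambda(t-4R)}\,W/\sigma_0.$$
Since $R=\sum a_i\tanh(\lambda a_i)\le\lambda\sigma_0^2$, comparison with (7) gives the claim. For $t\le-4R$ use $-\lambda$. ∎

The next lemma is a simple form of a reflection argument of Keller and Klein [6, Lemma 3.1].

**Lemma 3.** *If $T=\sum b_jx_j$ with uniform signs and $0<b_j\le r$, then $\mathbb P(|T-y|\le r)\le\mathbb P(|T|\le2r)$ for all $y\in\mathbb R$.*

*Proof.* The claim is clear for $|y|\le r$, so by symmetry let $y>r$. If $|T-y|\le r$, some partial sum reaches $\ell=(y-r)/2$. The first such partial sum $T'$ lies in $[\ell,\ell+r)$. Reversing all later signs is an injective operation, and it changes $T$ into $2T'-T\in[-2r,2r]$. ∎

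We prove Theorem 1 in a stronger form, in which a set $H$ of large players may be set aside.

**Lemma 4.** *Let $B\ne\emptyset$ and $H$ be disjoint sets of players of $[q;w]$, and let $r$ satisfy*

*(i) $r^2\ge|B|\max_{i\in B}w_i^2$ and $r^2\ge|H|\sum_{i\in B}w_i^2$;*

*(ii) $w_j\le r$ for all $j\notin H$;*

*(iii) $|\theta-\sum_{j\in H}\pm w_j|\le r$ for some choice of signs.*

*Then $\operatorname{dev}(B)\le Cr$.*

*Proof.* Let the $a_i$ be the weights in $B$ and put $R=3r$. Since $\operatorname{dev}(B)\le2W$, we may assume $R\le\varepsilon_0W$. Let $T=\sum_{j\notin B\cup H}w_jx_j$ and $p=\mathbb P(|T|\le2r)$. By (ii), (iii) and Lemma 3 we have $p>0$, and the variable $V$ in (2) satisfies
$$\mathbb P(|V|\le R)\ge2^{-|H|}p,\qquad\mathbb P(|V-y|\le r)\le p\quad\text{for all }y.$$
With $J_0=\min_{|t'|\le R}J(t')$, the first inequality gives $\mathbb EJ(V)\ge2^{-|H|}pJ_0>0$. The second gives $\mathbb E\,|V|e^{-|V|/R}\le CpR$.

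For $|t|\ge5R$, condition (i) implies
$$\frac{R(|t|-4R)}{\sigma_0^2}=\frac{R^2}{\sigma_0^2}+\frac{R(|t|-5R)}{\sigma_0^2}\ge|H|+\frac{|t|}R-5.$$
Hence Lemma 2(b) yields
$$\mathbb E\,|V|J(V)\le5R\,\mathbb EJ(V)+Ce^{-|H|}J_0\,pR\le Cr\,\mathbb EJ(V).$$
Taking expectations in Lemma 2(a), we get
$$\sum_i|W\,\mathbb EI_i(V)-a_i\,\mathbb EJ(V)|\le Cr\,\mathbb EJ(V).$$
By (2), this is the assertion. ∎

*Proof of Theorem 1.* Apply Lemma 4 with $H=\emptyset$ and $r=\sqrt{|B|}\max_{i\in B}w_i+\Delta+\theta$. ∎

*Proof of Theorem 4.* Put $\gamma'=1+\gamma/2\in(\gamma,2)$ and $\rho=(2-\gamma)/8$, so that $2\rho=1-\gamma'/2<\frac13$. We may assume $\Delta^\rho\le\frac12$, since otherwise $E=N$ will do. For $l\ge0$ define
$$\delta_l=\Delta^{(\gamma'/\gamma)^l},\qquad B_l=\{i:\delta_l^{\gamma'}<w_i\le\delta_l\},\qquad H_l=\{i:w_i>\delta_l^{1/3}\}.$$
Let $d_l$ be the minimum of $|\sum_{i\in H_l}\pm w_i|$ over all signs. We have $|B_l|\le\delta_l^{-\gamma'}$, $|H_l|\le\delta_l^{-1/3}$ and $\sum_{i\in B_l}w_i^2\le\delta_l$. So Lemma 4 applies with $r=\delta_l^{2\rho}+d_l$. Together with $\operatorname{dev}(B_l)\le2w(B_l)$ it gives
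$$\operatorname{dev}(B_l)\le C\big(\delta_l^{2\rho}+\min\{d_l,w(B_l)\}\big).\tag{8}$$

Choose an integer $s$ with $(\gamma'/\gamma)^s\ge6$, so that $B_l\subseteq H_{l+s}\setminus H_l$. Start from optimal signs on $H_l$ and add the players of $H_{l+s}\setminus H_l$ one at a time, each with the sign opposite to the current sum. Each step either lowers the absolute value of the sum by the added weight or leaves it at most $\delta_l^{1/3}$. Hence
$$d_{l+s}\le\max\{d_l-w(B_l),\ \delta_l^{1/3}\},$$
which implies $\min\{d_l,w(B_l)\}\le d_l-d_{l+s}+\delta_l^{1/3}$. The same rule started from the empty set shows $d_l\le\Delta$. Summing (8) and telescoping, we obtain
$$\sum_l\operatorname{dev}(B_l)\le C\Big(s\Delta+\sum_l\delta_l^{2\rho}\Big)\le C_\gamma\Delta^{2\rho}.$$

Let $E_l=B_l$ if $\beta(B_l)=0$. Otherwise let $E_l$ consist of those $i\in B_l$ with $|\beta_iw(B_l)/\beta(B_l)-w_i|>\Delta^\rho w_i$. Then $w(E_l)\le\Delta^{-\rho}\operatorname{dev}(B_l)$, so $E=\bigcup_lE_l$ has weight at most $C_\gamma\Delta^\rho$.

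Given $i,j$ as in the theorem, choose $l$ with $\delta_{l+1}<w_i\le\delta_l$. Then $w_j>\delta_{l+1}^\gamma=\delta_l^{\gamma'}$, so both players lie in $B_l\setminus E_l$. Their rates are therefore within a factor $1\pm\Delta^\rho$ of the same positive number $\beta(B_l)/w(B_l)$. ∎

*Proof of Proposition 1.* The total weight tends to $1$, and $a_{j+1}\sim\tau_j^2a_j^2/M_{j+1}$. This gives the assertion about the span. Note also that $r_j\to\infty$ and $n_{j+1}\sim\tau_j^2r_j^2$.

Let $X_j$ be the sum of the signs of the players of weight $a_j$. Put $Y_1=X_1$ and $Y_{j+1}=r_jY_j+X_{j+1}$. Then $a_jY_j=\sum_{l\le j}a_lX_l$, and $Y_j\equiv n_j\pmod2$ because the $r_l$ are even. Write $D=\sqrt{2/(\pi M_1a_1)}$. We claim that, as $a_1\to0$, the ratio
$$\mathbb P(Y_j=y)\big/(D\rho_ja_j)$$
is bounded uniformly in $y$, and that it tends to $1$ uniformly for bounded $y\equiv n_j\pmod2$.

We use two standard estimates for a sum $X$ of $m$ uniform signs. Uniformly in $z\equiv m\pmod 2$,
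$$\mathbb P(X=z)=\frac{2}{\sqrt{2\pi m}}\big(e^{-z^2/(2m)}+o(1)\big),\qquad\mathbb P(X=z)\le\frac C{\sqrt m}\,e^{-z^2/(4m)}.$$
They give the claim for $j=1$. For the induction step write
$$\frac{\mathbb P(Y_{j+1}=y)}{D\rho_ja_{j+1}}=\sum_{z\in2\mathbb Z+e_j}\frac{\mathbb P(Y_j=z)}{D\rho_ja_j}\cdot r_j\,\mathbb P(X_{j+1}=y-r_jz).$$
Each summand is at most a constant, depending on the fixed parameters, times $\exp(-(z-y/r_j)^2/(5\tau_j^2))$. So the sum is bounded uniformly in $y$. For bounded $y$ of the correct parity it tends to $\Theta_{e_j}(\tau_j)$ by dominated convergence. This proves the claim.

The argument for $Y_j$ works for either parity of $n_j$. So the claim also holds for the variable $Y_j'$ obtained by omitting one player of weight $a_j$. The swing probability of this player is
$$\mathbb P(-1\le Y_j'+U<1),\qquad\text{where }U=a_j^{-1}\sum_{l>j}a_lX_l.$$
The variable $U$ is independent of $Y_j'$. Its variance is bounded, since $n_la_l^2\sim\tau_{l-1}^2a_{l-1}^2$. Given $U$, the interval $[-1-U,1-U)$ contains exactly one integer of the parity of $Y_j'$. The claim and Chebyshev's inequality now show that the swing probability is $(1+o(1))D\rho_ja_j$. ∎

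For Theorem 5 we need one more fact: a large group of bounded span has an almost convex power curve at every threshold. The last case of the proof is the usual Gibbs conditioning argument.

**Lemma 5.** *For $K\ge1$ and $\varepsilon>0$ there is an $m_0$ with the following property. If $m\ge m_0$, $K\ge a_1\ge\dots\ge a_m\ge1$ and $t\in\mathbb R$, then there are $y_i\ge0$ such that $y_i/a_i$ is non-decreasing in $i$ and $\sum_i|I_i(t)-y_i|\le\varepsilon J(t)$.*

*Proof.* We may assume $J(t)>0$. Fix $\varepsilon'>0$ small in terms of $\varepsilon$ and $K$, and let $m$ be large. If $|t|\le\varepsilon'W$, take $y_i=a_iJ(t)/W$ and use Lemma 2(a).

Otherwise let $\mathcal A$ be the event $\{S\ge t\}$ if $t>0$ and $\{S>|t|\}$ if $t<0$. Put $z_i=\mathbb E[x_i\mid\mathcal A]$. By the symmetry of the signs, $I_i(t)=2\mathbb P(\mathcal A)z_i$ in both cases, so it suffices to approximate $z$. We have $0\le z_i\le1$ and $\sum a_iz_i\ge|t|$, and hence $\sum z_i\ge\varepsilon'm/K$.

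If $|t|\ge(1-\varepsilon')W$, then $\sum(1-z_i)\le\varepsilon'Km$, and the vector $(1,\dots,1)$ approximates $z$ well enough.

In the remaining case choose $\lambda>0$ with $\mathbb E_\lambda S=|t|+2K\sqrt m\le(1-\varepsilon'/2)W$. Then $\tanh\lambda\le1-\varepsilon'/2$, so $\lambda$ is bounded. By Chebyshev's inequality, $\mathbb P_\lambda(|t|<S<|t|+4K\sqrt m)\ge\frac34$. Thus every event $\mathcal E$ satisfies
$$\mathbb P(\mathcal E\mid\mathcal A)\le\tfrac43\,e^{4\lambda K\sqrt m}\,\mathbb P_\lambda(\mathcal E).$$
Let $v_i$ be the sign of $z_i-u_i$ and $Q=\sum v_i(x_i-u_i)$. Hoeffding's inequality gives $\mathbb P_\lambda(Q\ge m^{4/5})\le\exp(-m^{3/5}/2)$. Since $Q\le2m$, it follows that $\sum|z_i-u_i|=\mathbb E[Q\mid\mathcal A]=o(m)$. Finally, $u_i/a_i$ is non-decreasing in $i$ because $\tanh$ is concave on $[0,\infty)$. ∎

*Proof of Theorem 5, necessity.* Let $\theta>0$, fix $\varepsilon\in(0,\theta/4)$, and assume $\Delta\le\varepsilon$. Let $z_i$ be the mean of $x_i$ over the winning coalitions. The vector $z$ is proportional to $\beta$. It satisfies $1\ge z_1\ge\dots\ge z_n\ge0$ and $\sum w_iz_i\ge\theta$.

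Let $p$ and $p'$ be the last indices at which the cumulative weight is at most $\theta-3\varepsilon$ and $\theta-\varepsilon$, respectively. From $\theta\le\sum w_iz_i\le\theta-\varepsilon+z_{p'}$ we get $z_{p'}\ge\varepsilon$. The players $p+1,\dots,p'$ have total weight at least $\varepsilon$, so there are at least $\varepsilon/w_p$ of them. Hence $\sum z_i\ge\varepsilon^2/w_p$, and
$$\beta_i\le w_p/\varepsilon^2\quad\text{for all }i.$$
At most $\varepsilon^3/w_p$ players have weight above $w_p/\varepsilon^3$, so their total power is at most $\varepsilon$. Put $y_i=0$ for these players.

The other players $i\le p$ form a set $B$ of span at most $K=\varepsilon^{-3}$. Let $m_0$ be as in Lemma 5. If $|B|<m_0$, then $\beta(B)\le m_0\Delta/\varepsilon^2\le\varepsilon$ for small $\Delta$, and we put $y=0$ on $B$. Otherwise apply Lemma 5, after scaling, to each value of $V$ in (2). Average the resulting vectors and divide by the sum of all swing probabilities to define $y$ on $B$.

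In both cases $y_i/w_i$ is non-negative and non-decreasing for $i\le p$, and $\sum_{i\le p}|\beta_i-y_i|\le2\varepsilon$. So, for small $\Delta$, the power curve over $[0,\theta-4\varepsilon]$ is within vertical distance $2\varepsilon$ of a non-decreasing convex function vanishing at $0$.

Along a convergent sequence of power curves, let $\varepsilon\to0$ slowly. The convex functions are bounded, and hence uniformly Lipschitz on compact subsets of $[0,\theta)$. A subsequence converges locally uniformly to a convex function. Its graph is the part of the limit curve in the strip. ∎

*Proof of Theorem 5, sufficiency.* By a diagonal argument, the set of limit curves for the quota $q$ is closed. A curve with the stated property can be approximated by inscribed polygons that have its lowest point with abscissa $\theta$ as a vertex. Vertical edges can be removed by moving the later vertices slightly. Horizontal edges can then be removed by adding a small linear function and rescaling. So it suffices to treat polygons with positive finite slopes that are convex over $[0,\theta]$. For $\theta=0$ this is done by Proposition 1.

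Let $\theta>0$, and let the polygon pass through $(\theta,h)$, where $0<h<1$. Let its edges to the left of this point have widths $b_j$ and heights $h_j$, with strictly increasing slopes. Rescale the remaining part to the unit square. Proposition 1 provides games $[\frac12;g]$ whose power curves tend to this rescaled part. Their maximum weight $\delta$ tends to zero, their number of players is polynomial in $1/\delta$, and the sum $J_g$ of their swing probabilities has order $\delta^{-1/2}$.

Choose an integer $s$ such that
$$K=2^{-s-1}J_g/(1-h)\in[\delta^{-1/10},2\delta^{-1/10}).$$
Then $s\to\infty$ and $s=O(\log(1/\delta))$. Put $\omega=\delta^{1/5}$ and $\mu=1+s\omega(1+\theta)/(\theta(1-\theta))$. Consider the game with relative quota $q$ and the following players:

- for each $j$, a class of $\lceil h_jK\rceil$ *large* players who share the weight $\mu b_j$ equally;
- $s$ *medium* players of weight $\omega$;
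- *small* players with weights $(1-\theta)g_i$.

There are $n_0=O(\delta^{-1/10})$ large players, and their weights have order $\delta^{1/10}$. For small $\delta$ the list is in order of decreasing weight. The total weight $\Omega$ tends to $1$, and the choice of $\mu$ gives $\theta\Omega=\mu\theta-s\omega$. Let $U$ be the signed sum of the weights of the small players. A coalition then wins if and only if
$$U+2\omega\cdot(\text{number of medium players present})\ge2\cdot(\text{weight of large players absent}).$$

Compare this with the simple game $v^*$ in which a coalition wins if it contains all large players and, in addition, contains a medium player or has $U\ge0$. For small $\delta$ the two games agree whenever $|U|<\omega$. Since $\sum g_i^2\le\delta$, Hoeffding's inequality shows that they differ on a fraction at most $2\exp(-\delta^{-3/5}/2)$ of all coalitions. So their vectors of swing probabilities differ by $o(2^{-n_0})$ in $\|\cdot\|_1$.

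Multiply the swing probabilities of $v^*$ by $2^{n_0}$. Each large player then gets $2+o(1)$, so class $j$ gets $(2+o(1))h_jK$. The medium players together get at most $s2^{1-s}=o(1)$. Each small player gets $2^{-s}$ times its swing probability in $[\frac12;g]$, and these numbers sum to $2(1-h)K$. Hence the power curves converge to the given polygon. ∎

## References

[1] J. F. Banzhaf. Weighted voting doesn't work: a mathematical analysis. *Rutgers Law Review* 19 (1965), 317–343.

[2] H. Bennett, A. De, R. A. Servedio, E.-V. Vlatakis-Gkaragkounis. Reconstructing weighted voting schemes from partial information about their power indices. arXiv:2007.09599.

[3] P. Dubey, L. S. Shapley. Mathematical properties of the Banzhaf power index. *Mathematics of Operations Research* 4 (1979), 99–131.

[4] Y. Gafni, R. Lavi, M. Tennenholtz. Worst-case bounds on power vs. proportion in weighted voting games with application to false-name manipulation. arXiv:2108.09216.

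[5] U. Haagerup. The best constants in the Khintchine inequality. *Studia Mathematica* 70 (1981), 231–283.

[6] N. Keller, O. Klein. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis* (2019). arXiv:1710.07429.

[7] S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing* 37 (2007), 319–357.

[8] S. Kurz. A note on limit results for the Penrose-Banzhaf index. arXiv:1808.03197.

[9] S. Kurz, S. Napel, A. Nohn. The nucleolus of large majority games. *Economics Letters* 123 (2014), 139–143.

[10] I. Lindner, M. Machover. L. S. Penrose's limit theorem: proof of some special cases. *Mathematical Social Sciences* 47 (2004), 37–49.

[11] I. Lindner, G. Owen. Cases where the Penrose limit theorem does not hold. *Mathematical Social Sciences* 53 (2007), 232–238.

[12] K. Matulef, R. O'Donnell, R. Rubinfeld, R. A. Servedio. Testing halfspaces. *SIAM Journal on Computing* 39 (2010), 2004–2047.

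[13] A. Neyman. Renewal theory for sampling without replacement. *Annals of Probability* 10 (1982), 464–481.

[14] L. S. Penrose. *On the Objective Study of Crowd Behaviour.* H. K. Lewis, London, 1952.
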